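# Causal Representation Learning with $k$-wise Independent Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence of support makes it possible to identify latent factors without modeling their distribution. In practice it is assumed and enforced on pairs of latents, while the guarantee behind it also requires the support to reach all $2^d$ corners of a box. How many latents at a time must have independent support? We answer this question exactly. Suppose any $k$ of the $d$ true latents, and any $\ell$ of the learned ones, have a bounded product support. Under linear or full-rank polynomial mixing, we prove identification up to permutation, shift, and scaling whenever $k+\ell\ge d+2$, with one exception: if $k=\ell=d/2+1$, the encoder can return the reflection $z-\frac2d(\sum_i z_i)\mathbf 1$. For all $k+\ell\le d+1$ there are counterexamples. Along the way, we derive a Darmois–Skitovich theorem for $k$-wise independent supports from the Sylvester–Gallai theorem. We also find the optimal first-order error when the supports factorize only approximately.

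## 1. Introduction

Causal representation learning asks when the latent factors behind high-dimensional data can be provably recovered. These factors are usually dependent, so independent component analysis (ICA) does not apply. Their supports, however, may still factorize: a combination of values can be rare without being impossible (Wang & Jordan, 2021). Since no dataset shows every combination of many factors, Roth et al. (2023) assume and enforce factorization only on pairs.

Ahuja et al. (2023) gave this approach an identification guarantee. With polynomial decoders, pairwise support independence of the true and learned latents yields identification up to permutation, shift, and scaling. Their theorem has one further hypothesis, called $\zeta$-thickness and presented as a regularity condition. It places a small piece of the support at each of the $2^d$ corners of the bounding box. Thus all $d$ latents must be able to take their extreme values simultaneously, in every combination.

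This hypothesis cannot simply be dropped. Consider the collider $z_2\to z_1\leftarrow z_3$ with support

$$\mathcal Z=\{z\in[-1,1]^3:\ |z_1+z_2+z_3|\le 1\}.$$

Any two of the four variables $z_1,z_2,z_3,z_1+z_2+z_3$ fill the square $[-1,1]^2$. The entangled representation $(z_1+z_2+z_3,z_2,z_3)$ therefore satisfies the pairwise constraint exactly. *Between pairs and all $d$ latents, what order of support independence identifies the representation? Can a stronger constraint on the encoder make up for a weaker assumption on the data?*

**Contributions.** Let $k$ and $\ell$ be the orders of support independence of the true and learned latents.

- **Block affine identification.** If $k+\ell\ge d+3$, then any $\ell$ affine features with product support depend on disjoint sets of latents. The features need not determine the latents.
- **The exact threshold.** We decide identifiability for every triple $(d,k,\ell)$. On the critical line $k+\ell=d+2$ we classify all failures, and find a single reflection. In particular, for $d\ge3$ the least common order $k=\ell$ that guarantees identification is $\lfloor d/2\rfloor+2$.
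- **Approximate independence.** Above the critical line, a Hausdorff error $\epsilon$ causes entanglement at most $\frac{d-1}{k+\ell-d-1}\epsilon+O_d(\epsilon^2)$. The leading constant is optimal.

Table 1 collects the results. None of them assumes a causal graph, a convex support, or generic parameters.

*Table 1. Summary of results, for $2\le k,\ell\le d$.*

| Orders | Identification |
|---|---|
| All corners, $\ell=2$ | Perm, shift & scale (Ahuja et al., 2023) |
| $k+\ell\ge d+3$ | Perm, shift & scale (Theorem 5.1), stably (Theorem 6.1) |
| $k+\ell=d+2$, $k\ne\ell$ | Perm, shift & scale (Theorem 5.1) |
| $k=\ell=d/2+1\ge3$ | Up to one reflection, which occurs (Theorems 5.1, 5.2) |
| $k+\ell\le d+1$ | Can fail (Theorem 5.2) |
| $k,\ell\le\sqrt{d/2}$ | All correlations can be at most $2/\sqrt d$ (Theorem 5.2) |

## 2. Related Work

The closest results are Theorems 5.8 and 6.3 of Ahuja et al. (2023). Their argument compares the extreme values of two learned coordinates, and Lemma A.1 below extends that observation. Their Theorem 6.3 corresponds to the endpoint $(k,\ell)=(d,2)$ of our critical line. Roth et al. (2023) remark that their Hausdorff penalty extends to larger tuples. We determine how large the tuples must be.

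Bounded component analysis also separates dependent sources through their support, originally assuming that all corners are present (Cruces, 2010; Erdogan, 2013). Tatli & Erdogan (2021) and Hu & Huang (2023) use volume criteria under a weaker scattering condition, which requires the convex hull of the support to contain the ball inscribed in the cube. Dorrell et al. (2025) obtain a related ellipsoid condition. These conditions do not cover our setting. For example, the slab $\{z\in[-1,1]^d:|\sum_i z_i|\le4\}$ has support independence of order $\lfloor d/2\rfloor+2$, but does not contain that ball when $d>16$.

A separate line of work constrains probabilities. Comon (1994) deduced from the Darmois–Skitovich theorem that pairwise independent outputs recover mutually independent non-Gaussian sources. Mesters & Zwiernik (2024) and Ribot et al. (2025) relax independence to zero patterns in sufficiently general cumulant tensors. Support independence imposes no such patterns.

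Finally, we borrow two techniques. Lemma A.4 adapts the neighborliness bounds of McMullen & Shephard (1968) for centrally symmetric polytopes; see also Linial & Novik (2006). Restricting an identity to hyperplanes and then applying a Sylvester–Gallai theorem is an idea from polynomial identity testing (Dvir & Shpilka, 2007; Kayal & Saraf, 2009).

## 3. Setup: Support Independence of Order $k$

We use the model of Ahuja et al. (2023). A latent $z\in\mathbb R^d$ with closed support $\mathcal Z$ generates an observation $x=g(z)$. An encoder $f$ and a decoder $h$ satisfy $h\circ f(x)=x$ on $g(\mathcal Z)$. The learned representation is $\hat z=f(x)\in\mathbb R^d$.

**Assumption 3.1.** The set $\mathcal Z$ is compact with non-empty interior. The map $g$ is a polynomial whose matrix of coefficients, indexed by all monomials up to its degree, has full column rank.

**Constraint 3.2.** The decoder $h$ is a polynomial of the same degree as $g$, and $f(g(\mathcal Z))$ has non-empty interior.

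Under these conditions, Theorem 4.4 of Ahuja et al. (2023) gives

$$\hat z=Az+c\quad\text{on }\mathcal Z,\qquad A\text{ invertible}.\tag{1}$$

We use the polynomial structure only through (1), so our results apply after any affine identification guarantee.

**Definition 3.3.** A random vector has *$k$-wise independent support* if the joint support of any $k$ of its coordinates is the Cartesian product of their individual supports.

We shift and scale every coordinate of $z$ and $\hat z$ to have minimum $-1$ and maximum $1$. Identification up to permutation, shift, and scaling then means that $A$ is a signed permutation matrix.

Definition 3.3 arises in observational data when many latents share a budget, as in the slab above. It also arises from interventions. Suppose the latents stay in $[-1,1]$ in all environments, and any $k$ of them are jointly randomized over their full ranges in some environment. The pooled, unlabeled data then has $k$-wise independent support, whatever the causal graph.

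## 4. Stepping Stone: Block Affine Identification without Corners

The Darmois–Skitovich theorem says that independent linear forms in independent variables cannot share a non-Gaussian variable. We first prove a counterpart in which only supports factorize, and those of the latents only $k$ at a time.

**Theorem 4.1.** *Suppose $z\in\mathbb R^d$ has non-constant coordinates and compact, $k$-wise independent support. Let $\hat z_1,\dots,\hat z_\ell$ be non-constant affine functions of $z$ whose joint support is a product. If $k+\ell\ge d+3$, then each $z_i$ has a non-zero coefficient in at most one $\hat z_j$.*

For instance, if any $d-1$ latents have independent support, then four features with independent support use disjoint blocks of latents. The theorem applies to one observational or interventional distribution at a time.

The proof is in Appendix A.1. The idea is to compute the range of $v^\top\hat z$ in both coordinate systems. This gives $\|A^\top v\|_1=\|v\|_1$ whenever $A^\top v$ has at most $k$ non-zero entries. We extend this identity to all $v$, one dimension at a time. A failure to extend would produce a finite point configuration that the Sylvester–Gallai theorem forbids.

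## 5. Provable Representation Identification with $k$-wise Independent Support

### 5.1 Identification on and above the critical line

For an autoencoder, we gain one more order. Let $\mathbf 1$ be the all-ones vector, and define the reflection

$$H_d=\mathrm{Id}-\tfrac2d\mathbf 1\mathbf 1^\top .$$

**Theorem 5.1.** *Suppose Assumption 3.1 and Constraint 3.2 hold, $z$ has $k$-wise independent support, and $\hat z$ has $\ell$-wise independent support, where $2\le k,\ell\le d$. If $k+\ell\ge d+2$, then either*

1. *$A$ is a signed permutation matrix, or*
2. *$d\ge4$ is even, $k=\ell=d/2+1$, and $A=\Sigma_1H_d\Sigma_2$ for signed permutation matrices $\Sigma_1,\Sigma_2$.*

If $2k\ge d+3$, the learner can enforce $\ell=d+2-k$. The true latents satisfy this constraint because $\ell<k$, and every solution identifies them. Each order of independence missing from the data thus costs one order in the constraint.

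The proof is in Appendix A.2. A sparse linear relation between true and learned latents exposes a face of the convexified support. The remaining latents of both families retain some independence on this face. When $k+\ell=d+2$, the face has barely enough dimensions for this, which leaves only three kinds of minimal relation. These relations determine $A$.

### 5.2 Non-identification on and below the critical line

**Theorem 5.2.** *Let $2\le k,\ell\le d$. In each case below, there are a distribution and an autoencoder satisfying Assumption 3.1 and Constraint 3.2 for which $z$ has $k$-wise and $\hat z$ has $\ell$-wise independent support.*

- *(a) If $k+\ell\le d+1$, they can be chosen so that $\hat z_1$ depends on all $d$ latents.*
- *(b) If $k=\ell=d/2+1\ge3$, they can be chosen so that $A=H_d$.*
- *(c) If $k,\ell\le\sqrt{d/2}$, they can be chosen so that $|\mathrm{corr}(\hat z_j,z_i)|\le2/\sqrt d$ for all $i,j$.*

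The constructions are in Appendix A.3. Parts (a) and (b) show that Theorem 5.1 is exact for every $(d,k,\ell)$. In particular, a pairwise constraint can fail even when any $d-1$ true latents have independent support. By part (c), it can be met exactly while the mean correlation coefficient tends to zero.

The constant $3$ in Theorem 4.1 is also optimal. For $3\le k\le\ell$, take $k$ features from (b) in dimension $2k-2$. Append $\ell-k$ independent latents, each serving as its own feature. Then $k+\ell=d+2$ and the features share latents.

## 6. Extensions to Approximately Independent Support

Algorithms minimize a Hausdorff distance rather than impose exact factorization. Call a normalized support *$(k,\epsilon)$-independent* if the joint support of any $k$ coordinates is within Hausdorff distance $\epsilon$, in the sup norm, of the product of their supports.

**Theorem 6.1.** *For each $d$ there are $\epsilon_d,C_d>0$ with the following property. Suppose (1) holds, and the supports of $z$ and $\hat z$ are $(k,\epsilon)$- and $(\ell,\epsilon)$-independent, where $k,\ell\le d$, $k+\ell\ge d+3$, and $\epsilon\le\epsilon_d$. After a signed permutation of $\hat z$, every row $j$ satisfies*

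$$|A_{jj}-1|\le C_d\,\epsilon,\qquad \sum_{i\ne j}|A_{ji}|\le\frac{d-1}{k+\ell-d-1}\,\epsilon+C_d\,\epsilon^2 .$$

*The coefficient of $\epsilon$ in the second bound is optimal for every such $(d,k,\ell)$.*

The proof is in Appendix A.4. Enforcing a higher order than identification requires therefore improves the worst-case error.

## 7. Conclusions

Identification from independent support is governed by the sum of the order present in the data and the order imposed on the encoder. The threshold is $d+2$, apart from one reflection. Two questions remain open. Our $\epsilon_d$ comes from compactness and is not explicit. We also do not know whether Theorem 4.1, which assumes no invertibility, extends to $k+\ell=d+2$ when $k>\ell\ge3$.

## Appendix A. Proofs and Technical Details

**Preliminaries and notation.** We write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis vectors, and $\|u\|_0$ for the number of non-zero entries of $u$. The vector $u_T$ is $u$ with its entries outside $T$ set to zero.

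A family of functions on a set is *$a$-free* if they take values in $[-1,1]$ and any $a$ or fewer of them jointly attain every pattern of signs $\pm1$.

After normalization, the coordinates of $z$ are $k$-free on $\mathcal Z$ and those of $\hat z$ are $\ell$-free. Put

$$K=\tfrac12(\operatorname{conv}\mathcal Z-\operatorname{conv}\mathcal Z).$$

If $z'$ attains a sign pattern and $z''$ attains its negative, then $(z'-z'')/2$ attains the pattern, and the shift $c$ cancels. Hence, on the compact convex set $K$,

$$\text{the coordinates of }z\text{ are }k\text{-free and those of }\hat z:=Az\text{ are }\ell\text{-free}.\tag{2}$$

The proofs of Theorems 4.1 and 5.1 use the support only through (2).

A *relation* is a pair $(u,v)$ with $u=A^\top v$, so that $u^\top z=v^\top\hat z$. It is *short* if $\|u\|_0\le k$ and $\|v\|_0\le\ell$.

**Lemma A.1.** *Every short relation satisfies $\|u\|_1=\|v\|_1$.*

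*Proof.* By (2), both sides equal $\max_K u^\top z$. ∎

### A.1 Block affine identification

**Lemma A.2.** *The absolute values of finitely many non-zero, pairwise non-proportional linear forms are linearly independent.*

*Proof.* For each form, choose a point where only that form vanishes. Its absolute value is the only one that is not differentiable there. ∎

We use the Sylvester–Gallai theorem (Gallai, 1944): for any finite non-collinear set in a real projective space, some line contains exactly two of its points.

**Lemma A.3.** *Let $V$ be a real vector space of finite dimension at least $4$. Let $\Phi=\sum_i|\alpha_i|-\sum_j|\beta_j|$ for finitely many linear forms, where the $\alpha_i$ span $V^*$. If $\Phi$ vanishes on $\ker\alpha_i$ for every non-zero $\alpha_i$, then $\Phi=0$.*

*Proof.* Collect proportional forms to write $\Phi=\sum_{\lambda\in\Lambda}c_\lambda|\lambda|$ with all $c_\lambda\ne0$. View $\Lambda$ as a set of points in the projective space of $V^*$, and give each point the sign of its coefficient. Every positive point is one of the $\alpha_i$.

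Fix $\alpha=\alpha_i\ne0$. Two points of $\Lambda\setminus\{\alpha\}$ have proportional restrictions to $\ker\alpha$ exactly when they are collinear with $\alpha$. Lemma A.2 on $\ker\alpha$ therefore gives:

$(\ast)$ *On any line through $\alpha$, the set $\Lambda\setminus\{\alpha\}$ has either no points or points of both signs.*

Suppose $\Lambda\neq\emptyset$. Then $\Lambda$ spans $V^*$. Otherwise some $\alpha_i$ lies outside its span, and the line from $\alpha_i$ to a point of $\Lambda$ meets $\Lambda$ only once, contrary to $(\ast)$.

Project $\Lambda\setminus\{\alpha\}$ from $\alpha$. The image spans a projective space of dimension $\dim V-2\ge2$, so some line contains exactly two image points. Its preimage is a plane in which $\Lambda\setminus\{\alpha\}$ lies on two lines $L_1,L_2$ through $\alpha$ and meets both.

By $(\ast)$, there are positive points $\lambda_1\in L_1$ and $\lambda_2\in L_2$ other than $\alpha$. The line $\lambda_1\lambda_2$ lies in this plane and meets $L_1\cup L_2$ only at these two points. Since $\lambda_1$ is one of the $\alpha_i$, this contradicts $(\ast)$ at $\lambda_1$. ∎

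**Proof of Theorem 4.1.** Here $A$ is $\ell\times d$. For $v\in\mathbb R^\ell$, set

$$\alpha_i(v)=(A^\top v)_i,\qquad \Phi(v)=\|A^\top v\|_1-\|v\|_1 .$$

By (2), $\|v\|_1=\max_K v^\top Az\le\|A^\top v\|_1$. So the $\alpha_i$ span the dual of $\mathbb R^\ell$.

Call a subspace a *flat* if it is the common kernel of some of the $\alpha_i$, allowing $\mathbb R^\ell$ itself. We show by induction on dimension that $\Phi$ vanishes on each flat $V$.

If $\dim V\le3$, at least $\ell-3\ge d-k$ of the $\alpha_i$ vanish on $V$, and Lemma A.1 applies. If $\dim V\ge4$, the restrictions of the $\alpha_i$ span $V^*$. The kernel of each non-zero restriction is a smaller flat, so Lemma A.3 applies.

Thus $\sum_i|\alpha_i(v)|=\sum_j|v_j|$ everywhere. By Lemma A.2, every non-zero $\alpha_i$ is proportional to some $v_j$. That is, column $i$ of $A$ has at most one non-zero entry. ∎

### A.2 Identification on and above the critical line

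**Lemma A.4.** *Let $F$ be a non-empty convex subset of a $t$-dimensional affine space. Suppose $N>t$ affine functions $\xi_1,\dots,\xi_N$ are $a$-free on $F$, with $a\ge1$.*

1. *We have $2a\le t+1$.*
2. *If $2a=t+1$ and $a\ge2$, then $N=t+1$. After changing signs of some $\xi_i$, the image of $F$ under $(\xi_i)$ is $\Delta_N=\{\xi\in[-1,1]^N:\sum_i\xi_i=0\}$.*

*Proof.* Any $t+1$ of the functions satisfy a dependence $\sum c_i\xi_i=c_0$ with the $c_i$ not all zero. Given any such dependence, let $T$ index the $\min(a,t+1)$ largest $|c_i|$. Evaluate it at points where the functions in $T$ have the signs of their coefficients, and where they have the opposite signs. This gives

$$|c_0|+\sum_{i\in T}|c_i|\le\sum_{i\notin T}|c_i| .$$

Hence $|T|=a\le t+1-a$, which is part 1. If $2a=t+1$, then moreover $c_0=0$ and all $t+1$ coefficients have the same non-zero absolute value.

For part 2, suppose $N\ge t+2$. Among $t+2$ of the functions, take dependences $c$ and $c'$ with coefficients $\pm1$ that omit the first and the second function respectively. At each of the other $t\ge3$ positions, one of $c+c'$ and $c-c'$ vanishes. So one of these is a non-zero dependence with at least two zero coefficients, contradicting the previous paragraph.

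Therefore $N=2a$, and after sign changes $\sum\xi_i=0$ on $F$. Setting any $a$ functions to $1$ forces the others to $-1$, so the image contains all sign vectors of sum zero. These are the vertices of $\Delta_N$: a vertex has at least $N-1$ coordinates equal to $\pm1$, and parity forces the last to be $\pm1$ too. Convexity completes the proof. ∎

**Proof of Theorem 5.1.** If $k+\ell\ge d+3$, apply Theorem 4.1 to each set of $\ell$ rows. The $d$ non-zero rows of $A$ have disjoint supports, so $A$ is a signed permutation.

Now let $k+\ell=d+2$. The roles of $z$ and $\hat z$ are symmetric and $H_d^{-1}=H_d$, so assume $k\ge\ell$. If $\ell=2$, then $k=d$, and Lemmas A.1 and A.2 show that any two rows have disjoint supports.

We may therefore assume that $3\le\ell\le k\le d-1$ and that $A$ is not a signed permutation. Put $r=d-k\ge1$ and $s=d-\ell$, so that $r+s=d-2$. We freely apply signed permutations to $z$ and to $\hat z$.

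**Step 1: no row of $A$ has a single non-zero entry.** Otherwise we may take $\hat z_1=z_1$. Write $v=(v_1,v')$ and $u=(u_1,u')$. Relations have the form

$$u_1=v_1+\beta^\top v',\qquad u'=A'^\top v',$$

with $A'$ invertible. Suppose $\beta\ne0$. The entries of $u'$ form a basis of the linear forms in $v'$, as do the entries of $v'$. We can thus extend $\beta^\top v'$ to a basis by adding $r$ entries of $u'$ and then $s$ entries of $v'$.

Choose $v'$ so that the added forms vanish and $\beta^\top v'=1$. The relation is short for every $v_1$. Lemma A.1 then makes $|v_1+1|-|v_1|$ constant, which is false.

So $\beta=0$. Since $k+\ell=(d-1)+3$, Theorem 4.1 applied to $z_2,\dots,z_d$ shows that $A'$, and hence $A$, is a signed permutation. This is a contradiction.

**Step 2: three kinds of minimal relation.** A non-zero relation is *minimal* if every relation that vanishes at all its zero entries is a multiple of it. By induction on the number of non-zero entries, every relation is a sum of minimal relations that vanish wherever it does.

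Take a short minimal relation, and let $I,J$ be the zero sets of $u,v$. Put

$$p=\|u\|_0,\qquad q=\|v\|_0,\qquad a=k-p,\qquad b=\ell-q .$$

Let $F$ be the face of $K$ where $u^\top z$ is maximal. Within $K$, it is defined by either of the two systems

$$z_i=\operatorname{sgn}u_i\quad(i\notin I),\qquad\qquad \hat z_j=\operatorname{sgn}v_j\quad(j\notin J).$$

Hence $(z_i)_{i\in I}$ is $a$-free on $F$, and $(\hat z_j)_{j\in J}$ is $b$-free on $F$. By minimality, the two systems together have rank $p+q-1$. They define an affine space $E\supseteq F$ of dimension

$$t=d-p-q+1=a+b-1 .$$

If $q\ge2$, then $|I|>t$, and Lemma A.4 gives $a\le b$ (trivially so if $a=0$). Likewise, $p\ge2$ gives $b\le a$.

The case $p=q=1$ is excluded by Step 1. The case $p=1$, $q\ge2$ would give $k-1\le\ell-2$, which is false. If $p,q\ge2$, then $a=b$, and $a\ge1$ because $t\ge0$. If in addition $a\ge2$, Lemma A.4 gives $|I|=|J|=t+1$, that is, $p=q=2$. Only the following kinds remain.

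| Kind | $(p,q)$ | $(a,b)$ | Requires |
|---|---|---|---|
| edge | $(k-1,\ell-1)$ | $(1,1)$ | |
| pair | $(2,2)$ | $(k-2,k-2)$ | $k=\ell\ge4$ |
| row | $(p,1)$ with $p\ge2$ | $(k-p,\ell-1)$ | $k>\ell$ |

For an edge relation, $F$ is a segment. Each coordinate indexed by $I$ or $J$ takes opposite values $\pm1$ at its endpoints. For an endpoint $z^*$, both $z^*$ and $\hat z^*=Az^*$ are therefore sign vectors, and

$$Az^*_I=\hat z^*_J .\tag{3}$$

The vector $z_I^*$ spans the direction of $E$.

**Step 3: planes that contain an edge relation.** For $R,S\subseteq[d]$, let $V(R,S)$ be the space of relations with $u_R=v_S=0$. Let $D(R,S)$ be the space of vectors $\delta$ supported in $R$ with $A\delta$ supported in $S$. The latter records the dependences among the equations defining the former, so

$$\dim V(R,S)=d-|R|-|S|+\dim D(R,S).\tag{4}$$

From now on $|R|=r$ and $|S|=s$. Then $V(R,S)$ has dimension at least two and is spanned by short minimal relations. Every short relation belongs to some such space.

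Suppose $V=V(R,S)$ contains an edge relation, with zero sets $I=R\cup\{i\}$ and $J=S\cup\{j\}$. The space $D(I,J)$ is the direction of $E$. By (3),

$$D(R,S)=D(I,S)=D(R,J)=0 .$$

By (4), $V$ is a plane on which neither $u_i$ nor $v_j$ vanishes identically. The entries outside $I$ and $J$ are non-zero at the edge relation itself.

Thus each of the $k$ entries of $u$ outside $R$, and each of the $\ell$ entries of $v$ outside $S$, vanishes on exactly one line of $V$. Each of these lines is spanned by a short minimal relation, whose pair $(a,b)$ counts the entries that vanish there. Summing over the lines gives

$$\sum a=k,\qquad\sum b=\ell .$$

Every kind has $b\ge1$. If a row relation occurred, it and the edge relation would exhaust the second sum, and the first would be $k-p+1<k$. So $a=b$ on every line. In particular, *edge relations exist only if $k=\ell$*.

**Step 4: the case $k>\ell$.** All short minimal relations are now rows. Hence each $V(R,S)$ contains the relation with $v=e_m$ for at least two indices $m$.

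Permute the rows so that the diagonal of the invertible matrix $A$ has no zeros. Given $i\ne j$, choose a partition $[d]=R\sqcup S\sqcup\{j,j'\}$ with $i\in R$. The relation with $v=e_m$ is not in $V(R,S)$ if $m\in S$. It is also not there if $m\in R$, since $A_{mm}\ne0$.

So the relation with $v=e_j$ lies in $V(R,S)$, and $A_{ji}=0$. Thus $A$ is diagonal, a contradiction. Henceforth $k=\ell$ and $d=2k-2$.

**Step 5: the case $k=3$, $d=4$.** All short minimal relations are edges. Apply (3) to the three lines of $V(\{i\},\{j\})$. For a bijection $i'\mapsto j'$ from $[4]\setminus\{i\}$ to $[4]\setminus\{j\}$ and suitable signs, we get

$$A(e_i\pm e_{i'})=\pm e_j\pm e_{j'} .$$

Fix a row $m$. Taking $j\ne m$ shows that each entry of this row has the same absolute value as at least two others. So all four have the same absolute value, and taking $j=m$ shows that it is $1/2$.

By symmetry, the entries of $A^{-1}$ are also $\pm1/2$. The equations $(AA^{-1})_{mm}=1$ then force $A^{-1}=A^\top$. Thus $2A$ is a Hadamard matrix of order four, as is $2H_4$. Such a matrix is unique up to signed permutations: once its first row is $\mathbf 1$, the others are, up to sign, the three sign vectors of sum zero.

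**Step 6: for $k\ge4$, a pair relation exists.** Suppose not. Then every $V(R,S)$ is a plane, and its $k$ lines from Step 3 are all spanned by edge relations.

Take two relations on adjacent rays of these lines, with extra zero indices $(i,j)$ and $(i',j')$. No entry has opposite signs in the two relations, and their sum is short. A maximizer $z^*$ for their sum therefore lies in both of their faces. The sum is non-zero at $i$ and $i'$, so $|z_i^*|=|z_{i'}^*|=1$, and $z^*$ is an endpoint of both segments. Subtracting the two instances of (3) gives

$$A(z^*_ie_i-z^*_{i'}e_{i'})=\hat z^*_je_j-\hat z^*_{j'}e_{j'} .$$

Since $r=s=k-2\ge2$, we can choose $R'\supseteq\{i,i'\}$ and $S'\supseteq\{j,j'\}$ of size $k-2$. By (4), $\dim V(R',S')\ge3$, a contradiction.

**Step 7: $A$ is a rank-one perturbation of the identity.** Arrange that a pair relation has both $u$ and $v$ supported on $\{1,2\}$, with signs $(+,-)$. By Lemma A.4, after sign changes,

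$$F=AF=\{(1,-1)\}\times\Delta_{d-2}.$$

Since $d-2\ge4$, the facets of $F$ are exactly its intersections with $z_i=\pm1$ for $i\ge3$. The map $A$ permutes these facets. An affine function on $F$ is determined if it equals $1$ on a given facet and has minimum $-1$. So each $\hat z_j$ with $j\ge3$ agrees on $F$ with some $\pm z_i$, $i\ge3$.

Distinct $j$ give distinct $i$, by $2$-freeness. The signs all agree, because $\sum_{j\ge3}\hat z_j=0$ on $F$. After a signed permutation, $A$ fixes $F$ pointwise, and hence fixes its span. Consequently there are $\eta,\theta\in\mathbb R^d$ with

$$\hat z=z+(z_1+z_2)\,\eta+\Big(\sum_{i\ge3}z_i\Big)\theta .$$

A relation with $q=1$ is minimal, so by Step 2 it cannot be short. This has two consequences. First, $\theta_j\ne0$ for all $j$, since otherwise row $j$ has at most three non-zero entries. Second, every short relation with $q=2$ is minimal, and so has $p=2$.

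Put $\rho_j=\eta_j/\theta_j$. For $j\ne m$, consider the relation

$$v=e_j/\theta_j-e_m/\theta_m,\qquad u=v+(\rho_j-\rho_m)(e_1+e_2).$$

It is short because $k\ge4$, so $\|u\|_0=2$.

- For $j,m\ge3$, this gives $\rho_j=\rho_m$. Call the common value $\rho$.
- For $j\le2<m$, it gives $\gamma_j:=\eta_j-\rho\theta_j\in\{0,-1\}$.
- For $(j,m)=(1,2)$, it gives $\gamma_1=\gamma_2$, since otherwise $u_1$ or $u_2$ vanishes.

If $\gamma_1=\gamma_2=-1$, replace $(\hat z_1,\hat z_2)$ by $(-\hat z_2,-\hat z_1)$ and $(\theta_1,\theta_2)$ by $(-\theta_2,-\theta_1)$. In both cases,

$$A=\mathrm{Id}+\theta w^\top,\qquad w=(\rho,\rho,1,\dots,1),$$

and $\theta$ has no zero entries.

**Step 8: the perturbation is the reflection.** Take any partition $[d]=R\sqcup S\sqcup\{i,j\}$. Set $v_R=-w_R$ and $v_S=0$, and let $(v_i,v_j)$ range over the line

$$\theta_iv_i+\theta_jv_j=1+\sum_{m\in R}\theta_mw_m .\tag{5}$$

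Then $\theta^\top v=1$, so $u=v+w$ and the relation is short. Lemma A.1 gives

$$\big(|v_i+w_i|-|v_i|\big)+\big(|v_j+w_j|-|v_j|\big)=\|w_R\|_1-\|w_S\|_1 .\tag{6}$$

Comparing the limits $v_i\to\pm\infty$ gives $|w_i|=|w_j|$. So $w$ is a sign vector. Conjugating $A$ by $\operatorname{diag}(w)$, we may assume $w=\mathbf 1$.

Now (6) reads $\psi(v_i)+\psi(v_j)=0$, where $\psi(y)=|y+1|-|y|$. This function equals $2y+1$ on $[-1,0]$ and $\pm1$ elsewhere. Hence $v_j=-1-v_i$ for every $v_i\in(-1,0)$.

Substituting in (5) gives $\theta_i=\theta_j=-1-\sum_{m\in R}\theta_m$. As the partition was arbitrary, all entries of $\theta$ equal $-1/(k-1)=-2/d$. Thus $A=H_d$. ∎

### A.3 Non-identification

**Proof of Theorem 5.2.** Write $Q=[-1,1]^d$. In each case we give a matrix $A$ and a full-dimensional convex polytope $\mathcal Z$, which carries the uniform distribution unless stated otherwise. For any $g$ as in Assumption 3.1, take $f=A\circ g^{-1}$ and $h=g\circ A^{-1}$.

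(a) By increasing $k$, assume $k+\ell=d+1$. Set $\hat z_i=z_i$ for $i\ge2$, and define $\hat z_1$ by

$$(k-1)\hat z_1+(\ell-1)z_1+\sum_{i\ge2}z_i=0 .$$

Let $\mathcal Z=\{z\in Q:|\hat z_1|\le1\}$. In the sum $(\ell-1)z_1+\sum_{i\ge2}z_i$, any $k$ coordinates have total weight at most $k+\ell-2$. The others have total weight at least $\ell-1$. Whatever values the first $k$ take, the others can bring the sum into $[-(k-1),k-1]$.

So $\mathcal Z$ is $k$-wise independent. Exchanging $(z,k)$ with $(\hat z,\ell)$ shows that $A\mathcal Z$ is $\ell$-wise independent.

(b) Let $A=H_d$ and $\mathcal Z=Q\cap H_dQ$, so that $A\mathcal Z=\mathcal Z$. This set contains $\pm\mathbf 1$ and all points of $Q$ with sum zero.

A constant sign pattern on $d/2+1$ coordinates extends to $\pm\mathbf 1$. Any other pattern has a sum of absolute value at most $d/2-1$, which the remaining $d/2-1$ coordinates can cancel. By convexity, every projection onto $d/2+1$ coordinates is the full cube.

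(c) Let $A$ be the Hartley matrix,

$$A_{ij}=d^{-1/2}\big(\cos(2\pi ij/d)+\sin(2\pi ij/d)\big).$$

It is symmetric and orthogonal, with entries of absolute value at most $\sqrt{2/d}$. The set $\mathcal Z=Q\cap AQ$ is invariant under $A$. It contains every point of $Q$ with at most $\sqrt{d/2}$ non-zero entries, which gives both independence conditions.

It also contains the Euclidean unit ball. Under the uniform distribution on that ball, $\mathrm{corr}(\hat z_j,z_i)=A_{ji}$. Mixing in a sufficiently small amount of the uniform distribution on $\mathcal Z$ makes the support equal to $\mathcal Z$ and keeps all absolute correlations below $2/\sqrt d$. ∎

### A.4 Approximately independent support

**Proof of Theorem 6.1.** The sign patterns in (2) are now attained within $\epsilon$. Since $\hat z_j\le1$ on $K$, every $T$ of size $k$ satisfies

$$(1-\epsilon)\sum_{i\in T}|A_{ji}|-\sum_{i\notin T}|A_{ji}|\le1 .\tag{7}$$

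The same holds for $A^{-1}$, with $\ell$ in place of $k$.

*Convergence.* We claim that the distance from $A$ to the signed permutations tends to zero with $\epsilon$, uniformly over supports. By symmetry and continuity of inversion, it suffices to treat $k\ge\ell$. Then $2k-d\ge3$. Averaging (7) over $T$ gives $\sum_i|A_{ji}|\le d/2$ whenever $\epsilon\le1/d$.

Any sequence of examples with $\epsilon\to0$ therefore has a subsequence along which $A$ converges and $K$ converges in Hausdorff distance. The limits satisfy (2). The proof of Theorem 4.1 needs neither invertibility nor interior points, so the limit of $A$ has non-zero rows with disjoint supports. It is a signed permutation, which proves the claim.

*Rate.* After a signed permutation, write $A=\mathrm{Id}+B$, where $\nu=\max|B_{ji}|$ is small. Put $\omega_j=\sum_{i\ne j}|B_{ji}|$. Average (7) over the sets $T$ that contain $j$, and do the same for $A^{-1}=\mathrm{Id}-B+O_d(\nu^2)$. We obtain

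$$B_{jj}+\frac{2k-d-1}{d-1}\,\omega_j\le\epsilon+O_d(\epsilon\nu),$$

$$-B_{jj}+\frac{2\ell-d-1}{d-1}\,\omega_j\le\epsilon+O_d(\epsilon\nu+\nu^2).$$

Adding these gives

$$\omega_j\le\frac{d-1}{k+\ell-d-1}\,\epsilon+O_d(\epsilon\nu+\nu^2).$$

They also give $|B_{jj}|\le\omega_j+\epsilon+O_d(\epsilon\nu+\nu^2)$. Thus $\nu=O_d(\epsilon+\epsilon\nu+\nu^2)$. Since $\nu$ is small, $\nu=O_d(\epsilon)$, and both stated bounds follow.

*Optimality.* For small $\kappa>0$, put $\mu=1+(\ell-k)\kappa$ and $m=k+\ell-d-1$. Define

$$\hat z_1=\mu z_1+\kappa\sum_{i\ge2}z_i,\qquad \hat z_i=z_i\ \ (i\ge2),\qquad\mathcal Z=\{z\in Q:|\hat z_1|\le1\}.$$

Since $|\mu-1|\le(d-1)\kappa$, every coordinate of $z$ and $\hat z$ has range $[-1,1]$. The coordinates $z_2,\dots,z_d$ jointly fill their cube.

Fix any $k-1$ of them. The rest can make $\sum_{i\ge2}z_i\le2k-d-1$, so $z_1$ can reach $1-m\kappa/\mu$. Fix instead any $\ell-1$ of them. The rest can make that sum at least $d+1-2\ell$, so $\hat z_1$ can reach $1-m\kappa$. The negatives of these values are reached in the same way, and intermediate values by convexity.

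The hypotheses therefore hold with $\epsilon=m\kappa+O_d(\kappa^2)$, while $\sum_{i\ne1}|A_{1i}|=(d-1)\kappa$. Letting $\kappa\to0$ proves optimality. ∎
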